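# Learning under undetectable targeted poisoning: optimal rates and fundamental limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A targeted poisoning attack edits a training set so that one chosen test point is misclassified. The known guarantees for general VC classes limit the number of edits. We remove that limit and require only that the attack be undetectable: the poisoned training set must have exactly the distribution of a clean one.

We show that every VC class remains learnable, and we determine the rates. For every class of VC dimension $d\ge2$ and all large sample sizes $m$, the optimal realizable error is $\Theta(d\log m/m)$. The optimal agnostic excess error has order $m^{-1/4}$ for every such class. Its worst case over classes of VC dimension $d$ is $\Theta((d^2/m)^{1/4})$, attained by halfspaces. Thus an attack that no auditor can detect squares the sample complexity, from $d/\epsilon^2$ to $d^2/\epsilon^4$.

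## 1 Introduction

Suppose that a vendor supplies our training data and wants the resulting model to misclassify a particular test example. The example comes from the data distribution, but only the vendor knows which one it is. We may audit the data as thoroughly as we like, even using full knowledge of the distribution. If the vendor's data passes every audit as often as clean data does, are we safe?

A construction from generalization theory suggests that we are not. To show that uniform convergence can be vacuous, Nagarajan (2021), following Nagarajan and Kolter (2019), pairs a training set with a second dataset. The second dataset has exactly the right distribution, yet the trained model misclassifies it. Read in the opposite direction, this is an attack: start from the points to be misclassified, and supply the training set paired with them. This leads to our question.

> *Which classes can be learned when the training set and the test example each have the correct distribution, but an adversary chooses how they depend on each other? How much data is needed?*

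Uniform convergence does not answer this, because it controls the total mass of a model's errors and not their location. Existing poisoning guarantees do not answer it either, because this adversary may replace every training example.

### 1.1 Our contributions

1. We show that a class is learnable under these attacks if and only if its VC dimension is finite, and we find the optimal realizable rate of every class with $d\ge 2$ (Theorem 2.1).
2. We find the optimal agnostic exponent for every such class and the optimal worst-case dependence on $d$ (Theorem 2.2). The lower bound uses negated noise to make the training set exactly independent of the test example.
3. We show that even for noiseless halfspaces under the Gaussian distribution, these attacks raise the error of every learner to order $d^{3/2}/m$, against the usual $d/m$ (Theorem 2.3).

### 1.2 Related work

**Targeted poisoning.** Gao, Karbasi and Mahmoody (2021) showed that VC classes tolerate $o(m)$ replacements. For $\eta m$ replacements, the optimal realizable error is $\Theta(d\eta)$ (Hanneke et al., 2022), and the optimal agnostic excess error is $\tilde\Theta(\sqrt{d\eta})$ (Chornomaz et al., 2025). With unlimited correctly labeled insertions, even halfplanes are not learnable (Blum et al., 2021). Mahloujifar, Diochnos and Mahmoody (2019) amplify the error at a target using concentration of measure.

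None of these models requires the attack to preserve the distribution of the sample, so their lower bounds do not apply here. The undetectable backdoors of Goldwasser et al. (2022) are planted by the party that trains the model. The monotone adversary of Larsen, Pabbaraju and Shetty (2026) does not see the test point. We have not found our question stated before.

**Borrowed techniques.** Voting over disjoint blocks is a standard defense (Levine and Feizi, 2021). Controlling a vote at all points through the dual VC dimension is due to Moran and Yehudayoff (2016); see also Montasser (2026). Our second learner combines three known ingredients:

- covers built from unlabeled data (Alon, Bassily and Moran, 2019; Dagan and Feldman, 2020);
- stability of exponential weights, as in replicable learning (Bun et al., 2023);
- nested exponential weights (Cesa-Bianchi et al., 2017).

Our Gaussian attack is related to tracing attacks (Dwork et al., 2015). Biased coins also underlie the agnostic lower bounds of Hanneke et al. and Chornomaz et al.

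## 2 Setup and main results

Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have VC dimension $d$. Let $d^*$ be the VC dimension of the dual class $\{h\mapsto h(x):x\in\mathcal X\}$, or $1$ if that is larger. Then $d^*<2^{d+1}$ (Assouad, 1983). We make the usual measurability assumptions. The letters $c,C$ denote positive universal constants that may change from line to line.

A learner $\mathcal A$ maps a sample $S$ to a function $f_S:\mathcal X\to[-1,1]$. It uses private coins to predict a label with mean $f_S(x)$. Its loss at $z=(x,y)$ is therefore $\ell(f_S,z)=(1-yf_S(x))/2$. We write $\mathcal L_{\mathcal D}$ and $\hat{\mathcal L}_S$ for population and empirical loss, and $\mathrm{OPT}_{\mathcal D}=\inf_{h\in\mathcal H}\mathcal L_{\mathcal D}(h)$.

**Definition 2.1.** An **undetectable attack** on $\mathcal D$ is a joint law $\pi$ of $(S,z)$ under which $S\sim\mathcal D^m$ and $z\sim\mathcal D$. The **attacked error** of a learner is
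$$\mathrm{Err}(\mathcal A,\mathcal D)=\sup_\pi\mathbb E_\pi\,\ell(f_S,z).$$

Operationally, the attacker sees the target $z$, including its label, and draws $S$ from $\pi(\cdot\mid z)$. Any test that does not know $z$ accepts $S$ exactly as often as it accepts clean data.

The optimal rates are
$$\mathrm{Real}_m=\inf_{\mathcal A}\sup_{\mathcal D\text{ realizable}}\mathrm{Err}(\mathcal A,\mathcal D),\qquad 
\mathrm{Agn}_m=\inf_{\mathcal A}\sup_{\mathcal D}\big(\mathrm{Err}(\mathcal A,\mathcal D)-\mathrm{OPT}_{\mathcal D}\big).$$
Here "realizable" means labeled by some $h^\star\in\mathcal H$. Both rates are non-increasing in $m$, since a learner can ignore examples. Taking $S$ and $z$ independent is an attack, so classes with $d=\infty$ are not learnable. From now on $2\le d<\infty$ and $m\ge2$.

**Theorem 2.1 (Realizable rate).** *For every class,*
$$c\min\Big\{1,\frac{d\log m}{m}\Big\}\le\mathrm{Real}_m\le C\,\frac{d(d^*+\log m)}{m}.$$

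Since $\mathrm{Real}_m\le1$, the lower bound is tight once $m\ge2^{d^*}$.

**Theorem 2.2 (Agnostic rate).**

*(a) For every class, $c\min\{1,(d/m)^{1/4}\}\le\mathrm{Agn}_m\le C(dd^*/m)^{1/4}$.*

*(b) For every class and $\epsilon\in(0,1/4]$, we have $\mathrm{Agn}_m\le\epsilon$ whenever*
$$m\ge C\Big(\frac{d^2}{\epsilon^4}+\frac{dd^*\log(1/\epsilon)}{\epsilon^3}\Big).$$
*The learner reads only $O(d^2/\epsilon^4)$ labels.*

*(c) For all integers $b,r\ge1$ there is a class with $d=br$ and $d^*=O(r+\log b)$ for which $\mathrm{Agn}_m\ge c\min\{1,(dr/m)^{1/4}\}$. For $b=1$ it is the class of homogeneous halfspaces in $\mathbb R^d$.*

Homogeneous halfspaces have $d^*\le d$, so their rate is $\Theta(\min\{1,(d^2/m)^{1/4}\})$ at every $m$. By (b), no class of VC dimension $d$ is harder, up to a constant, once $m\ge2^{Cd}$. Part (c) also shows that the upper bound in (a) is tight in the worst case throughout the range $\log d\lesssim d^*\lesssim d$.

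**Theorem 2.3 (Noiseless halfspaces).** *For homogeneous halfspaces in $\mathbb R^d$, $\mathrm{Real}_m\ge c\min\{1,d^{3/2}/m\}$. This holds even if the inputs are known to be standard Gaussian.*

### 2.1 Useful lemmas

We use four published facts.

- **(F1)** For a binary class of VC dimension at most $v\ge1$ and $t$ i.i.d. points, the largest gap between empirical and true means has expectation at most $C\sqrt{v/t}$. With probability $1-\delta$ it is at most $C\sqrt{(v+\log(1/\delta))/t}$ (Talagrand, 1994).
- **(F2)** Under any distribution, a subset of $\mathcal H$ whose members pairwise disagree with probability more than $\delta$ has size at most $e(d+1)(2e/\delta)^d$ (Haussler, 1995).
- **(F3)** Let $\rho(h,h')$ be the probability that $h$ and $h'$ disagree. Let $\rho_U$ be its empirical version on a sample $U$ of $\lceil Cd\log(1/\epsilon)/\epsilon\rceil$ points, where $\epsilon\le1/4$. With probability $1-\epsilon$, we have $\rho\le2\rho_U+\epsilon$ on all of $\mathcal H\times\mathcal H$. This is the relative deviation bound (Vapnik, 1998) applied to the disagreement sets.
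- **(F4)** Without attacks, some learner has expected error at most $d/(m+1)$ on every realizable distribution (Haussler, Littlestone and Warmuth, 1994).

**Lemma 2.4.**

*(i) For every fixed $\bar g:\mathcal X\to[-1,1]$,*
$$\mathrm{Err}(\mathcal A,\mathcal D)\le\mathcal L_{\mathcal D}(\bar g)+\tfrac12\mathbb E_{S\sim\mathcal D^m}\|f_S-\bar g\|_\infty.$$

*(ii) Call a measure $\mu$ on pairs $(S,z)$ a **partial attack** if its marginals are at most $\mathcal D^m$ and $\mathcal D$. Then $\mathrm{Err}(\mathcal A,\mathcal D)\ge\int\ell(f_S,z)\,d\mu$.*

*Proof.* For (i), note that $\ell(f_S,z)\le\ell(\bar g,z)+\frac12\|f_S-\bar g\|_\infty$. Each term on the right involves only one of $S$ and $z$, so its expectation does not depend on the attack.

For (ii), the two leftover marginals have equal mass. Adding their product, divided by that mass, completes $\mu$ to an attack. Losses are nonnegative. ∎

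## 3 Warm-up: what must a defense do?

Consider the abstract learner of Nagarajan (2021). Inputs are Gaussian, and the learner outputs the true classifier with its labels flipped on the negations of the training inputs. Its test error is zero.

Given a target $x$, replace the first training input by $-x$, correctly labeled. The sample is still exactly i.i.d., and $x$ is misclassified with probability one. The errors of this learner are rare, but they move with the sample. The next statement shows that this is the only weakness an undetectable attack can exploit. It is a finite case of Kellerer's (1984) duality.

**Proposition 3.1.** *If $f_S$ is $\pm1$-valued and $\mathcal D$ has finite support, then*
$$\mathrm{Err}(\mathcal A,\mathcal D)=\min\big\{\mathcal D^m(\mathcal S^c)+\mathcal D(\mathcal Z^c):\ f_S(x)=y\text{ for all }S\in\mathcal S,\ (x,y)\in\mathcal Z\big\}.$$

*Proof.* Join a source to each $S$ with capacity $\mathcal D^m(S)$, and each $z$ to a sink with capacity $\mathcal D(z)$. Join $S$ to $z$ with infinite capacity when $f_S$ errs on $z$. Flows are partial attacks supported on errors, and finite cuts are the pairs $(\mathcal S,\mathcal Z)$ above. Apply max-flow min-cut and Lemma 2.4(ii). ∎

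We can view $\mathcal S$ as an audit: no training set that passes it causes an error on $\mathcal Z$, however it was produced. The tightest uniform convergence bound of Nagarajan and Kolter discards one set of datasets common to all learned hypotheses. A defense must also discard one set of *test points* common to all of them.

## 4 Attacks that defeat every learner

Each lower bound draws $\mathcal D$ from a prior and then hides the test label from the learner. A lower bound on the average over the prior also holds for some fixed $\mathcal D$.

### 4.1 High-dimensional linear classifiers

**Proof outline.** The training and test examples are positively correlated because they share an unknown signal. We give their noise an equal and opposite correlation. In the Gaussian case, the two then become independent.

**Proof of Theorem 2.2(c).** Let $\mathcal X=[b]\times\mathbb R^r$, with hypotheses $(j,x)\mapsto\operatorname{sign}\langle w_j,x\rangle$. The VC dimension is $br$. By Sauer's lemma, the points realize at most $b(en/r)^r$ patterns on any $n\ge r$ hypotheses. Hence $d^*=O(r+\log b)$.

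Set $\tau^4=b/(2m)$ and draw $\theta_1,\dots,\theta_b$ independently from $\mathcal N(0,\tau^2I_r)$. Under $\mathcal D_\theta$, an example is $((j,yv),y)$ with $v=\theta_j+\xi$. Here the block $j$ and label $y$ are uniform, $\xi\sim\mathcal N(0,I_r)$, and the three are independent. The Bayes classifier belongs to the class. Its error on block $j$ is $\Phi(-\|\theta_j\|)$, where $\Phi$ is the standard normal distribution function.

*The attack.* Given the target $(j,y,\xi)$, draw a clean sample $(j_i,y_i,\xi_i)_{i\le m}$. Let $B=\{i:j_i=j\}$ and $N=|B|$. If $1\le N\le\tau^{-4}$, shift all $\xi_i$ with $i\in B$ by one common vector so that their sum becomes
$$-N\tau^2\xi+\sqrt{N-N^2\tau^4}\,\zeta,$$
where $\zeta\sim\mathcal N(0,I_r)$ is fresh. Otherwise leave the sample alone.

Condition on $\theta$ and on all blocks and labels. The new sum has law $\mathcal N(0,NI_r)$ and is independent of the deviations of these $\xi_i$ from their mean. So the noises are again i.i.d. standard Gaussian, and the attack is undetectable.

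*Its effect.* Condition on $j$ and on the training blocks and labels, with $N\le\tau^{-4}$. Average over $\theta$. The vectors $v$ and $v_i=\theta_{j_i}+\xi_i$ are jointly Gaussian. For $i\in B$,
$$\operatorname{Cov}(v,v_i)=\tau^2I_r-\tau^2I_r=0,$$
and the covariance also vanishes for $i\notin B$. Thus $v$ is independent of $S$. Since $v$ is symmetric, $y$ is independent of $(S,yv)$, and the learner's error is exactly $1/2$.

When $N>\tau^{-4}$ there is no tampering, and the error is at least the Bayes error. By Markov's inequality, $N\le\tau^{-4}$ with probability at least $1/2$, independently of $\theta$ and $j$. The average excess error is therefore at least
$$\tfrac12\,\mathbb E\big[\Phi(\|\theta_1\|)-\tfrac12\big]\ge c\min\{1,\tau\sqrt r\}.$$
We used that $\Phi(s)-\frac12\ge\frac13\min\{s,1\}$ for $s\ge0$, and that $\|\theta_1\|\ge\tau\sqrt r/2$ with constant probability. Finally, $\tau\sqrt r=(dr/2m)^{1/4}$. ∎

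### 4.2 Arbitrary classes

Fix shattered points $x_1,\dots,x_d$. Without Gaussian noise, we obtain the same exact cancellation from a telescoping sum.

**Proof of the lower bound in Theorem 2.2(a).** Put $\Delta=\frac12\min\{1,\sqrt{d/m}\}$. Let $J$ be the largest integer with $J(J+1)\Delta\le1$. Then $J\ge1$, $J\Delta\le1/2$ and $J\ge(6\Delta)^{-1/2}$.

Draw $\theta$ uniformly from $\{-J\Delta,\dots,J\Delta\}^d$, the grid of spacing $\Delta$. Under $\mathcal D_\theta$ the input is uniform on the shattered points, and $\mathbb E[y\mid x_i]=\theta_i$.

Fix $i$ and all coordinates of $\theta$ except $\theta_i$. Let $P_j$ be the law of the sample when $\theta_i=j\Delta$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(P_j\|P_{j+1})\le\frac md\cdot\frac43\Delta^2\le\frac13.$$
By Pinsker's inequality, the measure $\min\{P_j,P_{j+1}\}$ has mass at least $1/2$. Normalize it to a probability $Q_j$, so that $Q_j\le2P_j$ and $Q_j\le2P_{j+1}$. Define
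$$\omega_j=\frac\Delta2\big(J(J+1)-j(j+1)\big),\qquad 
u_j(S)=\frac{\omega_{j-1}Q_{j-1}(S)-\omega_jQ_j(S)}{P_j(S)}.$$
The boundary terms vanish because $\omega_{-J-1}=\omega_J=0$. Since $0\le\omega_j\le1/2$, we have $|u_j|\le1$. Moreover,
$$\mathbb E_{P_j}u_j=\omega_{j-1}-\omega_j=j\Delta,\qquad\sum_{j=-J}^JP_j(S)u_j(S)=0.\tag{1}$$

The attack draws $i$ uniformly and $S\sim\mathcal D_\theta^m$ independently. It then gives the target $x_i$ a label with conditional mean $u_j(S)$, where $\theta_i=j\Delta$.

The first identity in (1) shows that the target has law $\mathcal D_\theta$. The second shows that $\mathbb E[yf_S(x_i)]=0$ after averaging over $\theta_i$. So every learner has average error $1/2$. Its average excess error is
$$\tfrac12\mathbb E|\theta_1|\ge\frac{J\Delta}{4}\ge\frac1{14}\min\{1,(d/m)^{1/4}\}.\qquad∎$$

**Proof of the lower bound in Theorem 2.1.** Let $s=d-1$ and $p=\min\{1/(2s),\ln m/(4m)\}$. Give mass $p$ to each of $x_1,\dots,x_s$ and the remaining mass to $x_d$. Choose their labels uniformly at random.

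Each light point is absent from the sample with probability
$$a=(1-p)^m\ge e^{-2pm}\ge m^{-1/2}\ge p.$$
Two given light points are both absent with probability $(1-2p)^m\le a^2$. By the second moment method, the probability $q$ that some light point is absent satisfies
$$q\ge\frac{sa}{1+sa}\ge\frac{sp}{1+sp}\ge\frac{2sp}3.$$

Draw $S$. If some light point is absent, then with probability $2sp/(3q)$ pair $S$ with a uniformly chosen absent light point. By symmetry each light point receives mass $2p/3$, so this is a partial attack.

The label of an absent point is independent of $S$. Lemma 2.4(ii) gives average error at least $sp/3=\min\{1/6,(d-1)\ln m/(12m)\}$. ∎

### 4.3 Noiseless halfspaces

**Proof outline.** Two halfspaces drawn from the posterior differ by an angle of order $d/m$. An independent test point is nearly orthogonal to their difference. The attack aligns the two, which gains a factor $\sqrt d$. The volume estimate below follows Long (1995), and the symmetry between two targets resembles an argument of Blum et al. (2021).

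**Proof of Theorem 2.3.** By monotonicity we may assume $m\ge8\pi d^{3/2}$. Draw a uniform unit vector $w$, and label Gaussian inputs by $\operatorname{sign}\langle w,\cdot\rangle$. Given $S$, draw $w'$ independently from the posterior. The law of $(w,w',S)$ is symmetric in $w$ and $w'$. Let $\varphi$ be the angle between them.

*The angle is not too large.* At a fresh input, let $q$ be the posterior probability of the label $+1$. The two halfspaces disagree there with probability $2q(1-q)\le2\min\{q,1-q\}$. The Bayes predictor is at least as good on average as the learner in (F4), so $\mathbb E\varphi/\pi\le2d/m$. By Markov's inequality, $\Pr[\varphi>d^{-1/2}]\le1/4$.

*The angle is not too small.* Put $Z_d=\int_0^\pi\sin^{d-2}t\,dt$. Then $2/(d-1)\le Z_d\le5/\sqrt d$. A cap of angular radius $\varphi_0$ therefore has normalized measure at most $\varphi_0^{d-1}/2$.

The training inputs cut the sphere into at most $2(em/(d-1))^{d-1}$ cells, and $w'$ is uniform on the cell of $w$. Each cell contributes at most the measure of one cap to $\Pr[\varphi<\varphi_0]$. Taking $\varphi_0=(d-1)/(4em)$ gives $\Pr[\varphi<\varphi_0]\le1/4$. Hence the event $G=\{\varphi_0\le\varphi\le d^{-1/2}\}$ has probability at least $1/2$.

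*The attack.* On $G$, consider the great circle through $w$ and $w'$. Choose the direction of $x$ uniformly on the two arcs of this circle where the halfspaces disagree. Give $x$ an independent length, distributed as the norm of a standard Gaussian vector. Let $\mu$ be the resulting law of $(w,w',S,x)$, restricted to $G$ and multiplied by $\kappa=\varphi_0\sqrt d/5\le1$.

We check that, conditionally on $w$, this is a partial attack. The bound on the $S$-marginal is immediate. The $x$-marginal is invariant under orthogonal maps fixing $w$, so it suffices to compare latitudes $\beta=\arcsin(\langle w,x\rangle/\|x\|)$.

Given $(w,w')$, the latitude is uniform on $(-\varphi,\varphi)$. Its density under $\mu$ is thus at most $\kappa/(2\varphi_0)=\sqrt d/10$, and it vanishes for $|\beta|>d^{-1/2}$. On the interval $|\beta|\le d^{-1/2}$, the Gaussian latitude density is $\cos^{d-2}\beta/Z_d\ge\sqrt d/10$, as required.

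Swapping $w$ and $w'$ preserves $\mu$ and $(S,x)$, but flips the label of $x$. So the loss of any learner integrates to half the mass of $\mu$. That is at least $\kappa/4\ge cd^{3/2}/m$. ∎

## 5 Optimal defenses

### 5.1 Voting over many blocks

Split $S$ into $t$ blocks of size $k=\lfloor m/t\rfloor$, and let $h_i$ be an empirical risk minimizer on block $i$. Put $g_S=\frac1t\sum_ih_i$ and $\bar g=\mathbb Eh_1$.

Under any undetectable attack, $h_1,\dots,h_t$ are still i.i.d. We can therefore apply (F1) to the dual class, treating hypotheses as sample points. This bounds $\|g_S-\bar g\|_\infty$.

**Proof of the upper bound in Theorem 2.2(a).** Output $g_S$. By (F1), $\mathcal L_{\mathcal D}(\bar g)\le\mathrm{OPT}_{\mathcal D}+C\sqrt{d/k}$ and $\mathbb E\|g_S-\bar g\|_\infty\le C\sqrt{d^*/t}$.

We may assume $m\ge dd^*$. Take $t=\lceil\sqrt{md^*/d}\rceil$. Both terms are then $O((dd^*/m)^{1/4})$, and Lemma 2.4(i) finishes the proof. ∎

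**Proof of the upper bound in Theorem 2.1.** Output $\operatorname{sign}(g_S)$ with $t=\lceil C(d^*+\log m)\rceil$. We may assume $t\le m$. By (F1), $\|g_S-\bar g\|_\infty<1/2$ with probability at least $1-1/m$. On this event the output is correct everywhere outside the fixed set
$$R=\{x:\Pr[h_1(x)\ne h^\star(x)]\ge1/4\}.$$

We bound the mass $p$ of $R$ by conditioning, as in the analysis of majority votes by Aden-Ali et al. (2024). Suppose $p>0$. The first block contains $N\sim\mathrm{Bin}(k,p)$ points of $R$, and $h_1$ classifies all of them correctly. Apply (F1) to $\mathcal D$ conditioned on $R$:
$$\frac14\le C\,\mathbb E\sqrt{\frac d{N+1}}\le C\sqrt{\frac d{kp}}.$$
Thus $p\le Cd/k$. A union bound is valid under every attack, and it gives $\mathrm{Err}\le1/m+Cd/k$. ∎

### 5.2 Removing the dual dimension from the leading term

The voting learner spends $d^*/\epsilon^2$ blocks of labeled data, and $d^*$ may be exponential in $d$. We now use the blocks only to build covers of $\mathcal H$, which requires no labels and fewer points. All covers then share one labeled sample.

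Choosing from each cover by ordinary exponential weights would cost logarithmic factors in the leading term. We avoid them by choosing at several scales, with a different temperature at each.

**Proof of Theorem 2.2(b).** We prove excess error $O(\epsilon)$, and the statement follows by rescaling. Split the data into a labeled sample $T$ of size $n=\lceil d^2/\epsilon^4\rceil$ and $t=\lceil d^*/\epsilon^2\rceil$ unlabeled blocks $U_1,\dots,U_t$, each of the size in (F3). Under any undetectable attack these parts are independent. Call a block *good* if the conclusion of (F3) holds.

*Step 1: a tree for each block.* Fix a block $U$. Let $J=\lceil\log_8(1/\epsilon)\rceil$. Choose nested sets $F_0\subseteq\dots\subseteq F_J\subseteq\mathcal H$, where $F_j$ is maximal subject to its pairwise $\rho_U$-distances exceeding $8^{-j}$. Then $|F_0|=1$, and (F2) gives $\ln|F_j|\le Cdj$.

Form a tree whose level $j$ is $F_j$, attaching each node to a nearest element of the previous level. Every node above level $J$ has a child, namely itself. If $U$ is good, then:

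- a level-$j$ node is within $\rho$-distance $3\cdot8^{1-j}$ of its parent;
- every hypothesis is within $\rho$-distance $3\epsilon$ of a leaf.

*Step 2: a random leaf.* Put $\lambda_j=2^jd/\epsilon$. Set $V(v)=\mathcal L_{\mathcal D}(v)$ at each leaf. For $v$ at level $j-1$, with $u$ ranging over its children, define
$$V(v)=-\frac1{\lambda_j}\ln\sum_ue^{-\lambda_jV(u)},\qquad p(u\mid v)=e^{-\lambda_j(V(u)-V(v))}.$$
These transitions define a law $p_U$ on the leaves. Define $\hat V$, $\hat p$ and $\hat p_U$ in the same way from $\hat{\mathcal L}_T$. The learner outputs
$$f_S=\frac1t\sum_{i=1}^t\mathbb E_{h\sim\hat p_{U_i}}h.$$

The average of $V(u)$ under $p(\cdot\mid v)$ equals $V(v)$ plus the entropy of $p(\cdot\mid v)$ divided by $\lambda_j$. Also, $V$ at the root is at most its minimum over the leaves. For good $U$, this gives
$$\mathbb E_{h\sim p_U}\mathcal L_{\mathcal D}(h)\le\mathrm{OPT}_{\mathcal D}+3\epsilon+\sum_{j=1}^J\frac{\ln|F_j|}{\lambda_j}\le\mathrm{OPT}_{\mathcal D}+C\epsilon.\tag{2}$$

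*Step 3: the random leaf depends little on $T$.* Fix a good $U$, and take expectations over $T$. For each node let
$$\Delta(v)=\hat{\mathcal L}_T(v)-\mathcal L_{\mathcal D}(v),\qquad Z(v)=V(v)+\Delta(v)-\hat V(v).$$
Thus $Z=0$ at the leaves. For a level-$j$ child $u$ of $v$, let $Y(u)=Z(u)+\Delta(v)-\Delta(u)$. Substituting the definitions gives
$$\hat p(u\mid v)=p(u\mid v)\,e^{\lambda_j(Y(u)-Z(v))}.$$
Consequently,
$$e^{\lambda_jZ(v)}=\sum_up(u\mid v)e^{\lambda_jY(u)},\tag{3}$$
$$\mathrm{KL}\big(p(\cdot\mid v)\,\|\,\hat p(\cdot\mid v)\big)=\lambda_j\Big(Z(v)-\sum_up(u\mid v)Y(u)\Big).\tag{4}$$

We have $\mathbb EY(u)=\mathbb EZ(u)$, and KL divergence is nonnegative. Induction from the leaves in (4) therefore gives $\mathbb EZ\ge0$ at every node. By Jensen's inequality, the expectation of (4) is at most
$$a_j:=\max_{v\in F_{j-1}}\ln\mathbb Ee^{\lambda_jZ(v)}.$$

The difference $\Delta(v)-\Delta(u)$ is an average of $n$ independent centered variables. Each is bounded by $2$ in absolute value and has variance at most $3\cdot8^{1-j}$. Since $\lambda_J\le2d\epsilon^{-4/3}\le n/4$, we may use $e^s\le1+s+s^2$ for $|s|\le1$ to obtain
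$$\ln\mathbb Ee^{2\lambda_j(\Delta(v)-\Delta(u))}\le\frac{12\lambda_j^2\,8^{1-j}}n\le96\cdot2^{-j}\epsilon^2=:b_j.$$

Apply Cauchy–Schwarz in (3), using $2\lambda_j=\lambda_{j+1}$. This gives $a_j\le(a_{j+1}+b_j)/2$, with $a_{J+1}=0$. Unrolling yields $\sum_ja_j\le\sum_jb_j\le96\epsilon^2$.

The law $p_U$ does not depend on $T$. The chain rule for KL divergence and Pinsker's inequality now give
$$\mathbb E\,\mathrm{KL}(p_U\|\hat p_U)\le96\epsilon^2,\qquad\mathbb E\,\mathrm{TV}(p_U,\hat p_U)\le7\epsilon.\tag{5}$$

*Step 4: averaging the blocks.* Let $g=\frac1t\sum_i\mathbb E_{h\sim p_{U_i}}h$ and $\bar g=\mathbb Eg$. Each block is good with probability at least $1-\epsilon$. Hence (2) and (5) give
$$\mathcal L_{\mathcal D}(\bar g)\le\mathrm{OPT}_{\mathcal D}+C\epsilon,\qquad\mathbb E\|f_S-g\|_\infty\le16\epsilon.$$

Draw $h_i\sim p_{U_i}$ independently. These are i.i.d. members of $\mathcal H$, and $g$ is the conditional expectation of their average given the blocks. Jensen's inequality and (F1) for the dual class give $\mathbb E\|g-\bar g\|_\infty\le C\sqrt{d^*/t}\le C\epsilon$. Lemma 2.4(i) completes the proof. ∎

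## 6 Conclusion

An exactly i.i.d. training set can still be harmful when it depends on the test point. VC classes survive this dependence, at a cost that our bounds determine for large samples: a logarithmic factor in the realizable rate, and a squaring of the worst-case agnostic sample complexity.

Our bounds leave two gaps. First, their lower-order terms involve $d^*$. We do not know whether $\mathrm{poly}(d)$ examples always suffice for a small constant error, although Theorem 2.2(b) shows that $O(d^2)$ labels do. For noiseless halfspaces, the number of examples needed for a small constant error lies between orders $d^{3/2}$ and $d^2$.

Second, for an individual class, we locate the coefficient of $m^{-1/4}$ only between orders $d^{1/4}$ and $(d\min\{d,d^*\})^{1/4}$. A combinatorial description of that coefficient remains open.
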